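# The Complexity of Variable Ranking Hypotheses in Optimality Theory

Claude

*Autonomous unpublished manuscript*

*How much data is needed to learn a grammar with* k *constraints when one input can have several outputs? Riggle (2009) showed that rankings can shatter only* k−1 *Elementary Ranking Conditions, and concluded that learning in Optimality Theory (OT) is linear in* k*. I show that this conclusion fails under variation. For fixed small error in total variation distance, and in the worst case over constraints and finite candidate sets, Stochastic OT has sample complexity Θ(k log k). This holds for every known atomless noise distribution, and the lower bound applies to every learner. The proof uses pairs of freely ranked constraints as a secret-sharing scheme that conceals why a candidate won. In the same setting, stratified grammars need Θ(k log k) samples and partial-order grammars need Θ(k²), whereas O(k) samples suffice for maximum entropy grammars.*

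## 1. Introduction

Does the logic of constraint ranking still make learning easy when the ranking varies from one utterance to the next? In Optimality Theory (Prince and Smolensky 1993), each input $x$ has a set of candidates GEN($x$), and each of the $k$ constraints in CON assigns every candidate a number of violations. A ranking applies the constraints in order, each keeping the survivors that violate it least. I assume that there are countably many inputs and that each GEN($x$) is finite. Candidates for one input with identical violations are identified, so a ranking selects exactly one winner.

A theory of variation replaces the winner with a distribution $p(\cdot\mid x)$ on GEN($x$).

**Definition 1**

a. A **Stochastic OT** grammar (Boersma 1997; Boersma and Hayes 2001) is a vector $\theta\in\mathbb R^k$. Each evaluation ranks the constraints by decreasing $\theta_i+\xi_i$, with ties going to the lower index. The $\xi_i$ are independent draws from a known atomless distribution, usually a Gaussian.

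b. A **partial-order** grammar (Anttila 1997) draws uniformly from the rankings that extend a partial order on CON. It is **stratified** if the order is a sequence of strata with no ranking inside a stratum.

c. A **maximum entropy** (MaxEnt) grammar (Goldwater and Johnson 2003) is a vector $w\in\mathbb R^k$, with $p_w(y\mid x)\propto\exp(-\sum_i w_i\mathbb C_i(x,y))$.

A learner knows GEN and CON. It receives independent examples $(x,y)$, with $x$ drawn from an unknown distribution $\pi$ and $y$ from the teacher's $p(\cdot\mid x)$. It may use unlimited computation and return any conditional distribution $q$.

**Definition 2**
The **error** of $q$ is $\mathbb E_{x\sim\pi}\,\frac12\sum_y|q(y\mid x)-p(y\mid x)|$. The **sample complexity** $m(k,s,\epsilon)$ of a theory is the least $n$ with the following property. For every GEN and CON with $k$ constraints and at most $s$ candidates per input, some learner given $n$ examples has expected error at most $\epsilon$, for every $\pi$ and every grammar of the theory. The value $s=\infty$ means that no bound is imposed.

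When $p$ and $q$ are categorical, this error is the probability of a wrong output. Shatterability has an equally direct analog.

**Definition 3**
A set of inputs is **shatterable** by a class of grammars iff each input $x$ has two distinct output distributions $P_x^0,P_x^1$ such that every way of choosing one of them for each input is realized by some grammar.

In categorical OT, the choice between two winners is decided by one Elementary Ranking Condition (ERC; Prince 2002), a statement that some constraint in a set $W$ outranks all those in a set $L$. By Theorem 2 of Riggle (2009), at most $k-1$ ERCs, and hence at most $k-1$ inputs, can be shattered. This improves on the bound of $k\log_2k$ obtained by counting rankings.

Bane, Riggle, and Sonderegger (2010) found the same dimension for weighted constraints. For categorical weighted grammars, a linear sample bound for any number of candidates follows from Daniely and Shalev-Shwartz (2014). Enguehard, Flemming, and Magri (2018) have nonetheless argued from generalization error that learnability favors strict domination.

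Riggle closed by calling for analysis of specific learners, among them the Gradual Learning Algorithm for Stochastic OT. My main result is that no learner for that theory achieves a linear bound. For any fixed $\epsilon\le2^{-10}$, I obtain the following worst-case sample complexities.

| Theory | $m(k,\infty,\epsilon)$ | Result |
|---|---|---|
| Stochastic OT | $\Theta(k\log k)$ | Theorem 2 |
| Stratified grammars | $\Theta(k\log k)$ | Corollary 2 |
| Partial-order grammars | $\Theta(k^2)$ | Theorem 3 |
| MaxEnt | $O(k)$ | Theorem 4 |

For the three ranking theories, then, the bound obtained by counting distinguishable grammars has the right order of growth. The last row, proved for comparison, shows that the extra cost does not come from variation alone.

I will use Sauer's (1972) lemma: a family of subsets of an $n$-element set with Vapnik-Chervonenkis dimension (VCD) at most $D$, where $0<D\le n$, has at most $(en/D)^D$ members. In particular, $n\ge k$ affine inequalities in $k$ variables have at most $(en/k)^k$ patterns of truth values.

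## 2. Paired Constraints

The lower bound needs very little variation in the ranking. Each constraint will trade places with at most one other.

**Definition 4**
A **paired grammar** groups the constraints into pairs $(\mathbb C_j^0,\mathbb C_j^1)$ and ranks the pairs in a fixed order. Independently for each $j$, $\mathbb C_j^0$ outranks $\mathbb C_j^1$ with probability $(1+\beta_j)/2$. The number $\beta_j\in[0,1]$ is the **bias** of the pair.

Any constraints left over in the constructions below assign no violations. A paired grammar whose biases are all 0 or 1 is stratified.

**Definition 5**
A **linear tableau** has candidate set $\mathbb F_2^r$ and gives each pair a vector $v_j\in\mathbb F_2^r$, with these vectors spanning $\mathbb F_2^r$. For $c\in\{0,1\}$, constraint $\mathbb C_j^c$ assigns $y$ one violation if $v_j\cdot y\ne c$, and none otherwise. Pair $j$ is **active** if $v_j$ is outside the span of the vectors of the pairs ranked above it.

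**Example 1**
Let the three pairs evaluate $y_1$, $y_2$, and $y_1+y_2$.

| input | $\mathbb C_1^0$ | $\mathbb C_1^1$ | $\mathbb C_2^0$ | $\mathbb C_2^1$ | $\mathbb C_3^0$ | $\mathbb C_3^1$ |
|---|---|---|---|---|---|---|
| 00 | | * | | * | | * |
| 01 | | * | * | | * | |
| 10 | * | | | * | * | |
| 11 | * | | * | | | * |

Take $\beta_1=\beta_2=0$ and $\beta_3=1$. If pair 3 is ranked last, all four outputs are equally likely. Under every other order, 00 and 11 each have probability 1/2. The data can reveal that pair 3 outranks some other pair, but no amount of data on this input reveals which.

**Lemma 1**
In a linear tableau, suppose that every pair with a nonzero vector has bias 0, except possibly one pair with vector $a$ and bias $\beta$. If that pair is inactive, the output is uniform. If it is active, the output distribution is

$$p(y)=2^{-r}\bigl(1+\beta(-1)^{a\cdot y}\bigr).\tag{1}$$

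*Proof:* By induction down the ranking, the survivors are the solutions of a consistent system containing one equation $v_j\cdot y=c_j$ for each active pair so far. Indeed, both constraints of an inactive pair are constant on this set. For an active pair, both values of $v_j\cdot y$ occur. Its higher constraint keeps the half that it prefers, and its lower constraint is constant on that half.

The active vectors form a basis, and which pairs are active does not depend on the orders within pairs. Thus $y$ wins iff, in each of the $r$ active pairs, the higher constraint is the one preferring the value $v_j\cdot y$. Multiplying these independent probabilities gives the result. □

So the distribution reveals whether $a$ is spanned from above, and nothing else about the order. The algebra is that of linear secret sharing and monotone span programs (Brickell 1989; Karchmer and Wigderson 1993). Here the orders within pairs play the role of the shares.

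## 3. The Capacity of Paired Constraints

Membership in a span can be very sensitive. The next lemma shows that exchanging even one pair above $a$ for one below it changes the answer on a constant fraction of tableaux.

**Lemma 2**
Let $A\ne A'$ be subsets of $\{1,\dots,b\}$, both of size $\ell$. Draw $a,v_1,\dots,v_b$ independently and uniformly from $\mathbb F_2^{\ell+1}$. With probability at least 3/32, $a$ lies in exactly one of $U=\operatorname{span}\{v_j:j\in A\}$ and $U'=\operatorname{span}\{v_j:j\in A'\}$.

*Proof:* Fix $i\in A\setminus A'$ and draw the $v_j$ with $j\ne i$ first. Choose a hyperplane $H\supseteq U'$. The $\ell-1$ vectors indexed by $A\setminus\{i\}$ are linearly dependent with probability at most $\sum_{j=0}^{\ell-2}2^{j-\ell-1}<1/4$.

Suppose they are independent. Their span occupies a quarter of the space and $H$ occupies half, so $v_i$ avoids both with probability at least 1/4. In that case $U$ is a hyperplane other than $H$, and $a\in U\setminus H$ with probability 1/4. Hence $\Pr[a\in U\setminus U']\ge3/64$. The same holds with $A$ and $A'$ exchanged. □

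**Definition 6**
An **arrangement** is a list of $t$ permutations of $\{1,\dots,b\}$. A **position** is a pair $(u,\ell)$ with $1\le u\le t$ and $0\le\ell<b$. The **prefix** at $(u,\ell)$ is the set of the first $\ell$ entries of permutation $u$.

**Lemma 3**
For $b\ge1024$, there is a set of $M\ge b^{tb/4}$ arrangements, any two of which have different prefixes at more than half of the positions.

*Proof:* Fix an arrangement, and count those that differ from it at no more than $tb/2$ positions. There are at most $2^{tb}$ choices for the set of differing positions.

If a permutation has $f$ differing positions, its agreeing positions cut it into $b-f$ segments whose contents are determined. A segment of length $h$ has $h!\le b^{h-1}$ orders, which leaves at most $b^f$ choices for the permutation. The total count is therefore at most $2^{tb}b^{tb/2}$.

Choosing greedily among the $(b!)^t\ge(b/e)^{tb}$ arrangements gives $M\ge(\sqrt b/(2e))^{tb}\ge b^{tb/4}$. □

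**Theorem 1**
There is an absolute constant $c_0>0$ such that the following holds for $k\ge6$, $2\le s\le\infty$, and $0<\beta\le1$. For some GEN and CON, paired grammars on $k$ constraints with biases in $\{0,\beta\}$ shatter a set of

$$d\ge c_0\,k\ln\bigl(2\min(k,\log_2s)\bigr)$$

inputs. Each input has a linear tableau with at most $s$ candidates. Its distribution $P_x^0$ is uniform, and $P_x^1$ has the form (1) with $a\ne0$.

*Proof:* Put $b=\min(\lfloor k/6\rfloor,\lfloor\log_2s\rfloor)$. If $b<1024$, it suffices to shatter $\lfloor k/2\rfloor$ inputs. Give input $j$ the candidates $\mathbb F_2$, with vector 1 for pair $j$ and 0 for all other pairs, and choose the biases freely.

Otherwise let $t=\lfloor k/(6b)\rfloor$, so that $tb\ge k/12$. Create $t$ blocks. Each has $b$ **item** pairs of bias 0 and $b$ **probe** pairs of bias $\beta$. Add $b$ **final** pairs of bias 0. This uses $4tb+2b\le k$ constraints.

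An arrangement determines a grammar. The blocks are ranked in a fixed order, above the final pairs, and a block with permutation $\sigma$ is ranked

$$\text{probe}_0\gg\text{item}_{\sigma(1)}\gg\text{probe}_1\gg\cdots\gg\text{probe}_{b-1}\gg\text{item}_{\sigma(b)}.$$

An input consists of a position $(u,\ell)$ and vectors $a,v_1,\dots,v_b\in\mathbb F_2^{\ell+1}$. Its candidates are $\mathbb F_2^{\ell+1}$. In block $u$, item $j$ gets $v_j$ and probe $\ell$ gets $a$. The first $\ell+1$ final pairs get the unit vectors, and all other pairs get 0. By Lemma 1, the output is uniform if $a$ is spanned by the vectors indexed by the prefix at $(u,\ell)$. Otherwise it is given by (1).

Take the $M$ arrangements of Lemma 3. Draw an input by choosing a uniform position and then uniform vectors. By Lemma 2, any two of the arrangements behave differently on it with probability at least 3/64. Let $n=\lceil43\ln M\rceil\le44\ln M$. Because $\binom M2e^{-3n/64}<1$, some $n$ inputs distinguish all $M$ arrangements. (This sampling step follows Dudley 1978.)

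If the resulting $M$ binary patterns had VCD at most $D=(\ln M)/10$, Sauer's lemma would give $M\le(440e)^D<M^{0.71}$, which is impossible. Hence some shatterable set has size

$$d>\frac{\ln M}{10}\ge\frac{tb\ln b}{40}\ge\frac{k\ln b}{480}.$$

Since $b\ge\min(k,\log_2s)/12$ and $b\ge1024$, this has the required order. □

**Corollary 1**
Over all GEN and CON with $k$ constraints, the largest set of inputs shatterable by stratified grammars has size $\Theta(k\log k)$.

*Proof:* Take $\beta=1$ and $s=\infty$ in Theorem 1. For the upper bound, there are at most $k^k$ stratified grammars. □

Strata of size two are thus enough to raise the capacity of OT from $k-1$ to the order of $\log k!$.

## 4. The Sample Complexity of Variable Ranking

The upper bounds use Yatracos's (1985) minimum distance method, in a form suited to conditional distributions.

**Lemma 4**
Given hypotheses $q_1,\dots,q_M$, the best of which has error $\eta$, a learner with $n$ fresh examples can select one with expected error at most $3\eta+2\sqrt{2\ln(2M^3)/n}$.

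*Proof:* Let $A_{ij}(x)=\{y:q_i(y\mid x)>q_j(y\mid x)\}$, and put

$$\Delta_{ij}(q)=\mathbb E_{(x,y)}\bigl[q(A_{ij}(x)\mid x)-\mathbf 1[y\in A_{ij}(x)]\bigr].$$

Estimate these $M^3$ numbers by sample averages. By Hoeffding's bound, the largest estimation error $\delta$ has $\mathbb E\delta\le\sqrt{2\ln(2M^3)/n}$.

Select the $q_i$ whose largest estimate in absolute value is smallest. The best hypothesis $q_j$ has all $|\Delta|\le\eta$, so $q_i$ has all $|\Delta|\le\eta+2\delta$. Their average total variation distance is $\Delta_{ij}(q_i)-\Delta_{ij}(q_j)\le2\eta+2\delta$. The triangle inequality finishes the proof. □

**Theorem 2**
There are absolute constants $c,C>0$ such that, for every atomless noise distribution, $k\ge6$, $2\le s\le\infty$, and $0<\epsilon\le1/10$, Stochastic OT satisfies

$$c\,\frac{k\ln\bigl(2\min(k,\log_2s)\bigr)}{\epsilon^2}\ \le\ m(k,s,\epsilon)\ \le\ C\,\frac{k\ln\bigl(\min(k,s)/\epsilon\bigr)}{\epsilon^2}.$$

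The lower bound holds with constraints that assign at most one violation and with a known uniform $\pi$. It holds even if the learner chooses its training inputs adaptively.

*Proof of the lower bound:* Set $\beta=9\epsilon<1$. Let the inputs be the $d$ inputs of Theorem 1, with $\pi$ uniform on them.

First, the paired grammars of that theorem are limits of Stochastic OT grammars. Since the noise is atomless, $\Pr[\xi+\delta>\xi']$ is continuous in $\delta$. It equals 1/2 at 0 and tends to 1, so it equals $(1+\beta)/2$ for some $\delta$. Give both constraints of the $i$th pair in the order the value $-i\Lambda$, and add $\delta$ to the value of $\mathbb C^0$ if the pair is biased. As $\Lambda\to\infty$, the distribution of rankings converges to that of the paired grammar. For fixed $n$, the expected error of any learner converges too. A learner that guarantees expected error at most $\epsilon$ for Stochastic OT therefore does so for these paired grammars.

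Now apply Assouad's method (Tsybakov 2009). Choose independent fair bits $\sigma_x$, and let the teacher realize $P_x^{\sigma_x}$ on each input. By (1), $P_x^1$ and $P_x^0$ are at total variation distance $\beta/2$, and

$$\mathrm{KL}(P_x^1\|P_x^0)\le\chi^2(P_x^1\|P_x^0)=\beta^2.$$

Let $n_x$ be the number of training examples with input $x$. Let $Q_x^1$ and $Q_x^0$ be the distributions of the training transcript, including the learner's random choices, given $\sigma_x=1$ and $\sigma_x=0$. Convexity and the chain rule for KL divergence give

$$\mathrm{KL}(Q_x^1\|Q_x^0)\le\beta^2\,\mathbb E[n_x\mid\sigma_x=1]\le2\beta^2\,\mathbb En_x,$$

whether or not the inputs are chosen adaptively. By Pinsker's inequality, the total variation distance $\tau_x$ between $Q_x^1$ and $Q_x^0$ is at most $\beta\sqrt{\mathbb En_x}$. Its average over $x$ is at most $\beta\sqrt{n/d}$.

The distances of any $q(\cdot\mid x)$ from $P_x^0$ and $P_x^1$ sum to at least $\beta/2$. The expected error on $x$ is therefore at least $(\beta/4)(1-\tau_x)$. If $n\le d/(4\beta^2)$, the overall expected error is at least $\beta/8>\epsilon$. Thus $n>d/(324\epsilon^2)$, and Theorem 1 gives the bound. □

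*Proof of the upper bound:* Call a **test** the question whether a given ERC $(W,L)$ holds in the ranking induced by $\theta+\xi$, for a given $\xi$. For finitely many tests and grammars, and $\lambda$ large enough, the answer is yes iff

$$\sum_{i\in W}2^{-i}e^{\lambda\xi_i}e^{\lambda\theta_i}>\sum_{i\in L}2^{-i}e^{\lambda\xi_i}e^{\lambda\theta_i}.$$

This inequality is linear in the $k$ numbers $e^{\lambda\theta_i}$, so at most $k$ tests can be shattered. This is Riggle's bound for ERCs, up to one, with noise included.

Given $(x,\xi)$, the winner is determined by at most $T=\min(k,s)^2$ tests: compare either all pairs of candidates or all pairs of constraints. For $n\ge k$, the grammars therefore produce at most $\Pi=(2enT/k)^k$ patterns of winners on any $2n$ pairs $(x,\xi)$.

The learner takes $n$ training inputs, attaches its own independent noise vector to each, and lists one grammar for every pattern of winners. Some listed grammar has the teacher's pattern. By the double-sampling bound of Blumer et al. (1989), for $\eta\ge2/n$, the probability that such a grammar disagrees with the teacher on more than an $\eta$ fraction of fresh pairs $(x,\xi)$ is at most $2\Pi\,2^{-\eta n/2}$. Disagreement under shared noise bounds total variation distance. The best listed grammar thus has expected error $O((\ln\Pi)/n)$.

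With $n$ further examples, Lemma 4 gives expected error $O(\sqrt{(\ln\Pi)/n})$. This is at most $\epsilon$ when $n$ is a large enough constant multiple of $k\ln(T/\epsilon)/\epsilon^2$. □

For $s=\infty$ and $1/k\le\epsilon\le1/10$, the two bounds meet at $\Theta(k\log k/\epsilon^2)$. For fixed $\epsilon\le1/10$, they also show that Stochastic OT has linear sample complexity exactly when $s$ stays bounded as $k$ grows.

**Corollary 2**
For fixed $\epsilon\le1/10$, stratified grammars have $m(k,\infty,\epsilon)=\Theta(k\log k)$.

*Proof:* Assouad's argument above, with $\beta=1$, gives expected error at least 1/8 whenever $n\le d/4$. For the upper bound, apply Lemma 4 to the at most $k^k$ grammars. □

General partial orders cost more, and a single input of modest size shows it.

**Theorem 3**
For fixed $\epsilon\le2^{-10}$, partial-order grammars have $m(k,\infty,\epsilon)=\Theta(k^2)$. The lower bound holds with one input that has at most $k^2/2$ candidates.

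*Proof:* There are at most $2^{k^2}$ partial orders, so Lemma 4 gives the upper bound.

For the lower bound, take disjoint sets $A,B$ of $h=\lfloor k/2\rfloor$ constraints each. The candidates are triples $(a,b,z)\in A\times B\times\{0,1\}$. Constraint $a'\in A$ assigns $1+z$ violations if $a=a'$ and none otherwise. Constraint $b'\in B$ assigns $1-z$ violations if $b=b'$ and two otherwise.

Each constraint in $A$ except the lowest eliminates its own value of $a$. The lowest sets $z=0$ if $z$ is still open. The highest constraint in $B$ selects its own value of $b$, and sets $z=1$ if $z$ is still open. So in the winner, $a$ is the lowest member of $A$, $b$ is the highest member of $B$, and $z=1$ iff $b$ outranks $a$.

Choose $G\subseteq A\times B$ uniformly, and let the teacher require $a\gg b$ for every $(a,b)\notin G$. An **inversion** of a ranking $R$ is a pair $(a,b)$ with $b$ above $a$. Write $\iota(R)$ for their number, so that $R$ is permitted with probability $2^{-\iota(R)}$.

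Interleavings of $A$ and $B$ with $j$ inversions correspond to distinct partitions of the integer $j$. At most $h!^2P(j)$ rankings therefore have $j$ inversions, where $P(j)=e^{O(\sqrt j)}$ is the partition number. Write the number of permitted rankings as $h!^2Z_G$. Then $Z_G\ge1$ and

$$\bar Z:=\mathbb EZ_G\le\sum_jP(j)2^{-j}=\prod_{i\ge1}(1-2^{-i})^{-1}<4.$$

Let $\mu_G$ be the teacher's distribution on rankings, and let $\nu(R)=2^{-\iota(R)}/(h!^2\bar Z)$. Since $\mu_G(R)\le1/h!^2$,

$$\mathbb E\,\mathrm{KL}(\mu_G\|\nu)\le\ln4+\ln2\sum_jjP(j)2^{-j}=:K<\infty.$$

Hence $n$ examples carry mutual information at most $Kn$ about $G$.

Suppose a learner has expected error at most $\epsilon$. By Markov's inequality, with probability at least 1/2 its error is at most $4\epsilon$ and $Z_G\le16$. The output $(a,b,1)$ has probability 0 if $(a,b)\notin G$. If $(a,b)\in G$, the $(h-1)!^2$ rankings with only that inversion give it probability at least $1/(h^2Z_G)$. On this event, therefore,

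$$\hat G=\{(a,b):q(a,b,1)>1/(32h^2)\}$$

differs from $G$ in at most $256\epsilon h^2\le h^2/4$ pairs.

A fixed set is this close to $G$ with probability at most $e^{-h^2/8}$. Fano's inequality then gives $1/2\le(Kn+\ln2)/(h^2/8)$, so $n=\Omega(k^2)$. □

## 5. Comparison with Weighted Constraints

It remains to show that variation can be learned at linear cost in another theory with $k$ real parameters. The proof borrows several devices. Comparing an output with sampled rivals cancels the normalizing constant, as in Ma and Collins (2018). The first step seeks what Chen et al. (2025) call coverage, through a leave-one-out analysis of subsamples in the spirit of Montasser (2026). The second uses Helly's theorem as in Calafiore and Campi (2005).

**Theorem 4**
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that MaxEnt grammars have $m(k,\infty,\epsilon)\le C_\epsilon k$.

*Proof:* For fixed $n$, the deterministic learners form a countable product of finite simplices, which is compact and convex. For each $(w,\pi)$, expected error is convex and continuous on this set. By Sion's (1958) minimax theorem, it suffices to achieve average error $\epsilon$ when $(w,\pi)$ is drawn from an arbitrary known prior of finite support.

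Put $\eta=\epsilon/10$ and $r=\lceil8/\eta^2\rceil$. For an example $z=(x,y)$, write $p_w(z)$ for $p_w(y\mid x)$.

*Step 1: bounding the teacher's probabilities.* Draw examples $z_1,\dots,z_N$, with $N\ge k$. Let $P_j$ be the conditional distribution of $y_j$ given $x_j$ and the other examples. Let $F_j$ be the event $p_w(z_j)>2rP_j(y_j)$. Its probability $u$ is the same for all $j$. I claim that $u\le\eta$ for some $N=O_\epsilon(k)$.

For each $j$, draw $r$ rivals independently from $P_j$. For $v\in\mathbb R^k$, let $\tau_j(v)=1$ if the ratio $p_v(y\mid x_j)/P_j(y)$ is strictly larger at $y_j$ than at every rival, and let $\tau_j(v)=0$ otherwise. Each comparison is an affine inequality in $v$. The vector $\tau(v)$ therefore takes at most $(eNr/k)^k$ values.

Choose independent uniform signs $e_j$, and let $J=\{j:e_j=1\}$. Draw $v$ afresh from the posterior distribution of $w$ given the examples indexed by $J$. The set of possible vectors $\tau$ is independent of the signs, so the maximal inequality for sums of random signs gives

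$$\mathbb E\sum_je_j\tau_j(v)\le\sqrt{2Nk\ln(eNr/k)}.\tag{2}$$

Fix $J$ and suppose $j\notin J$. Given $v$, $x_j$, and the other examples, $y_j$ and its rivals are independent draws from $P_j$. Thus $\mathbb E\tau_j(v)\le1/(r+1)$.

Suppose instead that $j\in J$. Let $V$ be the probability that $p_v(z_j)\ge p_w(z_j)$, given $w$ and all the examples. Given just the examples in $J$, the vectors $v$ and $w$ are independent and identically distributed. Hence $\Pr[V\le\alpha]\le\alpha$ for every $\alpha\ge0$, and

$$\Pr[F_j\text{ and }p_v(z_j)\ge p_w(z_j)]=\mathbb E[V\mathbf 1_{F_j}]\ge\int_0^u(u-\alpha)\,d\alpha=u^2/2.$$

On this event, the ratio at $y_j$ exceeds $2r$. Given $v$, $w$, and the examples, the ratio at each rival has mean at most 1. So with probability at least 1/2, all the rivals have ratios below $2r$. Thus $\mathbb E\tau_j(v)\ge u^2/4$.

Substituting both cases into (2) gives

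$$\frac{u^2}4\le\frac1{r+1}+2\sqrt{\frac{2k\ln(eNr/k)}N},$$

which proves the claim. Consequently, the predictive distribution $\nu$ computed from $N-1$ examples satisfies $p_w(z)\le2r\nu(z)$ on a fresh example, except with probability at most $\eta$.

*Step 2: a short list of hypotheses.* Let $t(z)$ be the largest number $i\eta\nu(z)$ not exceeding $p_w(z)$, where $i\in\{0,\dots,\lceil2r/\eta\rceil\}$. Since $\ln p_v(z)$ is concave in $v$, the condition $p_v(z)\ge t(z)$ defines a closed convex set containing $w$. Draw $N'=\lceil k/\eta\rceil$ new examples, and let $\hat v$ be the unique vector of least Euclidean norm that meets their conditions.

Among any $N'+1$ such conditions, some set of at most $k$ already determines the least-norm solution. To see this, apply Helly's theorem to the conditions together with the open ball of smaller norms. Deleting any other condition leaves the solution unchanged. By symmetry, $\hat v$ violates the condition of a fresh example with probability at most $k/(N'+1)\le\eta$.

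Except on examples of expected probability at most $2\eta$, we now have $p_w(z)-p_{\hat v}(z)\le\eta\nu(z)$. Summing positive parts shows that $p_{\hat v}$ has expected error at most $3\eta$.

The learner does not know $t$, but it can try all $(\lceil2r/\eta\rceil+1)^{N'}=e^{O_\epsilon(k)}$ assignments of thresholds to the $N'$ examples. The least-norm solutions of the feasible assignments form a list containing $\hat v$. With $O_\epsilon(k)$ further examples, Lemma 4 selects a hypothesis of expected error at most $10\eta=\epsilon$. □

## 6. Conclusions

In categorical OT, a change of winner is always explained by one ERC, and Riggle's theorem limits the number of independent changes to $k-1$. A change in output frequencies need not have so simple an explanation. With freely ranked pairs, frequencies can report on a span of many constraints while concealing which ones were responsible. This raises the worst-case sample complexity of Stochastic OT to $\Theta(k\log k)$ at fixed accuracy. The bound applies to the Gradual Learning Algorithm and to any replacement for it.

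MaxEnt has the same number of parameters and stays linear. By this measure, variable ranking is asymptotically harder to learn than MaxEnt weighting.

These are worst-case results, and the constants have not been optimized. The constraints behind Theorem 2 are formally simple. If an input is written as a string of feature bundles and a candidate marks some of its segments, each constraint is a two-state automaton checking the parity of the marked segments that bear one feature. They are not offered as plausible phonological constraints. They show that a linear guarantee for Stochastic OT must rest on further assumptions, for instance about GEN or CON, because strict domination alone does not provide one.

I make no claim about the running time of the learners. For intermediate numbers of candidates, Theorem 2 leaves a gap between $k\log\log s$ and $k\log s$.
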